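\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ru}{R^{\mathrm{univ}}_{\cL}}
\newcommand{\Rs}{R^{\mathrm{split}}_{\cL}}
\allowdisplaybreaks

\begin{document}
\title{Coded Caching with Shared and Private Caches:\\ Optimal Uncoded Placement for an Unknown Association and a Constant Gap in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work considers a server with $N$ files that broadcasts to $K\le N$ users, each of which reads its own private cache and one of $\Lambda$ helper caches. For the case where the user-to-helper association is unknown at placement, Peter, Namboodiri and Rajan gave a scheme that splits every file between the two kinds of caches, and left open whether this placement is optimal. We determine the exact optimal worst-case rate under uncoded placement in that case, for all association profiles and all cache sizes. The splitting placement is not optimal in general. We then store parity symbols in the private caches. This gives a single placement, independent of the association and of its profile, whose rate for every association is at most $\min\{9/4,\,2N/(N-K+1)\}$ times that of the best scheme that knows the association in advance and may use arbitrary coding. In contrast, there are networks in which every choice of the split loses a factor $\Omega(\sqrt K)$ on some profile. The new placement is exactly optimal when the helper caches are large, the private caches are small, and the library is large enough.
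\end{abstract}

\section{Introduction}
Storing content close to the users during quiet hours is a standard way of relieving a network at peak hours. Maddah-Ali and Niesen \cite{MaN} showed that the stored content can also be used to serve several different requests with one coded transmission. Their scheme is optimal among schemes with uncoded placement when there are at least as many files as users \cite{WTP,YMA}, and uncoded placement is within a factor $2.00884$ of the unrestricted optimum \cite{YMA2}. When users have no storage and share a set of helper caches, the optimal rate under association-agnostic uncoded placement was found in \cite{PUE}.

Peter, Namboodiri and Rajan \cite{PNR} introduced the network in which both kinds of storage are present. A server with $N$ files is connected to $K\le N$ users. Each user has a private cache of $M_p$ files and reads one of $\Lambda$ helper caches of $M_s$ files. Their main theorem \cite[Theorem 1]{PNR} concerns the case where the user-to-helper association is revealed only after placement. It assigns a fraction $f$ of each file to the scheme of \cite{PUE} and the remainder to the scheme of \cite{MaN}. We call this the \emph{splitting scheme}. Its delivery is shown in \cite{PNR} to be optimal for its placement, and the optimality of the placement is left open. For a known association, \cite{PNR} gives four further schemes and a cut-set bound, proves optimality in some large-memory regimes, and asks for converse bounds that characterize the performance in all regimes.

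The later work \cite{NPR} constructs placement delivery arrays for the same network. It assumes a known association and aims at a smaller subpacketization. Two layers of caches also appear in hierarchical networks \cite{KNM,KWC}, where the topology is fixed and the users cannot read the upper caches directly. To our knowledge, neither the optimal rate under uncoded placement nor a constant-gap result has been published for the network of \cite{PNR}.

\subsection*{Our Contributions}
As in \cite{PNR}, all results assume $N\ge K$ and concern the worst-case demand.
\begin{itemize}
\item For an unknown association, we characterize exactly the rates that an uncoded placement can achieve, simultaneously for all profiles (Theorem~\ref{thm:main}). The main ingredient is a delivery scheme for subfiles that are stored in both kinds of caches. The characterization extends to a larger class of placements with coded private caches.
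\item We derive a lower bound for a known association and arbitrary placement, which dominates the cut-set bound of \cite{PNR} (Theorem~\ref{thm:lb}). One explicit placement, which depends only on $(N,K,\Lambda,M_s,M_p)$, is within a factor $\min\{9/4,\,2N/(N-K+1)\}$ of this bound for every association (Theorem~\ref{thm:gap}). Hence the optimal rate in both scenarios of \cite{PNR} is determined within this factor.
\item The splitting scheme has no such guarantee. There are networks in which every $f$ loses a factor of at least $\sqrt K/32$ on some profile (Proposition~\ref{prop:sep}). It can be suboptimal among uncoded placements even when $f$ is tuned to the profile (Example~\ref{ex:two}).
\item Our explicit placement is exactly optimal among all schemes if $M_s\ge N(1-1/\Lambda)$, $M_p\le (N-M_s)/K$ and $N\ge \cL_1(\cL_1+1)/2$, where $\cL_1$ is the largest number of users at a helper (Theorem~\ref{thm:exact}).
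\end{itemize}

Several ingredients come from earlier work. Subfiles with one index for each kind of cache appear, for a known topology, in Scheme 2 of \cite{PNR} and in \cite{NPR,KWC}. Caching coded symbols that are resolved later with other content is an established idea, used for shared caches in \cite{IZY}. Our converses start from an entropy inequality of \cite{YMA2} (see also \cite{WBW}) and use the averaging arguments of \cite{WTP,YMA,PUE}. Bounding a gap at the corner points of the converse follows \cite{YMA2}, whose constant is better than ours in the special case $M_s=0$.

\noindent\textit{Notations:} We write $[n]=\{1,\ldots,n\}$, $[0:n]=\{0,\ldots,n\}$ and $x^+=\max\{x,0\}$, and set $\binom nk=0$ unless $0\le k\le n$. The tuple $(W_{d_1},\ldots,W_{d_{k-1}})$ is abbreviated to $W_{d_{<k}}$. For real $t\ge0$, $\langle t\rangle$ is the random variable with values in $\{\lfloor t\rfloor,\lceil t\rceil\}$ and mean $t$.

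Section~\ref{sec:setting} fixes the model. Section~\ref{sec:unknown} contains the scheme and the exact characterization, and Section~\ref{sec:comp} compares them with the splitting scheme. Section~\ref{sec:lb} treats arbitrary placements, and Section~\ref{sec:concl} concludes.

\section{Problem Setting}\label{sec:setting}
The library consists of independent files $W_1,\ldots,W_N$, each uniform on $\{0,1\}^F$. Helper $\lambda\in[\Lambda]$ stores a function $\cZ_\lambda$ of the library of at most $M_sF$ bits. User $k\in[K]$ stores a function $Z_k$ of at most $M_pF$ bits. We assume $\Lambda\le K\le N$ and $M_s+M_p\le N$, and put $m_s=M_s/N$ and $m_p=M_p/N$.

An \emph{association} is a partition $\cU=(\cU_1,\ldots,\cU_\Lambda)$ of $[K]$, with empty parts allowed. Its \emph{profile} $\cL=(\cL_1,\ldots,\cL_\Lambda)$ lists the sizes of the parts in non-increasing order. Knowing $\cU$ and the demands $\mathbf d\in[N]^K$, the server broadcasts a message $X$. Each user $k\in\cU_\lambda$ must decode $W_{d_k}$ from $(X,Z_k,\cZ_\lambda)$, given $\cU$ and $\mathbf d$.

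Let $K_\lambda=\cL_1+\cdots+\cL_\lambda$ and $K_0=0$. For $k\in[K]$, let $c(k)$ be the index $\lambda$ with $K_{\lambda-1}<k\le K_\lambda$. After relabelling, any association with profile $\cL$ attaches user $k$ to helper $c(k)$. We call this the \emph{ordered} labelling.

\subsection{The association is revealed after placement}
A family $(R_\cL)$, indexed by the profiles, is \emph{achievable} if there are placements, one for each $F$ and independent of $\cU$, with the following property. For every $\cL$, every association with profile $\cL$ and every demand, a broadcast of $(R_\cL+o(1))F$ bits gives error probability $o(1)$ as $F\to\infty$. Thus, as in \cite{PUE}, the rate of a profile is the worst case over its associations. All our schemes have zero error.

A placement is \emph{uncoded} if every cache stores a set of library bits. We call it \emph{helper-decodable} if the helpers store sets of library bits and, for each user $k$, there is a set $V_k$ of library bits such that
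\begin{itemize}
\item $Z_k$ is a function of the bits in $V_k$, and
\item the bits in $V_k$ can be computed from $(Z_k,\cZ_\lambda)$ for every $\lambda\in[\Lambda]$.
\end{itemize}
Every uncoded placement is helper-decodable, with $V_k=Z_k$.

\subsection{The association is known at placement}
Here the placement may depend on $\cU$ and is otherwise unrestricted. The infimum of the achievable rates depends on $\cU$ only through its profile, and is denoted by $R^*_\cL$. Every achievable family in the first scenario satisfies $R_\cL\ge R^*_\cL$.

\subsection*{Two entropy inequalities}
Part (a) of the next lemma is \cite[Lemma 2]{YMA2}, written for our network. Both parts hold in both scenarios.

\begin{lem}\label{lem:chain}
(a) Consider any $u$ users, in any order, who demand distinct files $d_1,\ldots,d_u$. Let $C_k$ be the content of all the caches read by the first $k$ of them. If the demand is served at rate $R$, then
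\begin{equation}\label{eq:chain}
RF+o(F)\ge\sum_{k=1}^uH(W_{d_k}\mid C_k,W_{d_{<k}}).
\end{equation}
(b) Let $C$ be a fixed function of the library, and let $\E$ denote the average over all permutations $(d_1,\ldots,d_N)$ of $[N]$. For $j\in[N]$,
\begin{equation}\label{eq:files}
\E\,I(W_{d_j};C\mid W_{d_{<j}})\le\frac{\E\,H(C\mid W_{d_{<j}})}{N-j+1}.
\end{equation}
\end{lem}
\begin{IEEEproof}
By Fano's inequality,
\[
H(X\mid C_k,W_{d_{<k}})\ge H(W_{d_k}\mid C_k,W_{d_{<k}})+H(X\mid C_k,W_{d_{<k+1}})-o(F).
\]
The last entropy does not increase when $C_k$ is replaced by $C_{k+1}$. Chaining these inequalities gives (a).

For (b), fix $d_1,\ldots,d_{j-1}$. Since the files are independent, the sum of $I(W_n;C\mid W_{d_{<j}})$ over the other $N-j+1$ files is at most $H(C\mid W_{d_{<j}})$. Averaging gives \eqref{eq:files}.
\end{IEEEproof}

\section{Networks with the Association Revealed after Placement}\label{sec:unknown}
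For $a\in[0:\Lambda]$ and $b\in[0:K]$, define
\begin{equation}\label{eq:r}
A_c(a)=\frac{\binom{\Lambda-c}{a}}{\binom{\Lambda}{a}},\qquad
B_k(b)=\frac{\binom{K-k}{b}}{\binom Kb},\qquad
r_\cL(a,b)=\sum_{k=1}^KA_{c(k)}(a)\,B_k(b).
\end{equation}
Here $A_c(a)$ is the probability that a uniformly random $a$-subset of $[\Lambda]$ avoids a given $c$-subset. Exchanging the roles of the two sets gives $A_c(a)=\binom{\Lambda-a}{c}/\binom\Lambda c$, so $A_c$ is a convex sequence in $a$. The same remarks apply to $B_k$.

\begin{thm}\label{thm:main}
Let $N\ge K$, and suppose that the association is unknown at placement. A family $(R_\cL)$ is achievable with uncoded placement if and only if there is a random pair $(\mathsf a,\mathsf b)$ in $[0:\Lambda]\times[0:K]$ such that
\begin{equation}\label{eq:rate}
R_\cL\ge\E\,r_\cL(\mathsf a,\mathsf b)\quad\text{for every profile }\cL
\end{equation}
and
\begin{equation}\label{eq:memu}
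\E\,\mathsf a\le\Lambda m_s,\qquad \E\,\mathsf b\le Km_p.
\end{equation}
The same statement holds for helper-decodable placement, with \eqref{eq:memu} replaced by
\begin{equation}\label{eq:memd}
\E\,\mathsf a\le\Lambda m_s,\qquad \E\big[(1-\mathsf a/\Lambda)\,\mathsf b\big]\le Km_p.
\end{equation}
\end{thm}

In particular, the optimal rate for a given profile under association-agnostic uncoded placement is the lower convex envelope of the values $r_\cL(a,b)$ at the points $(m_s,m_p)=(a/\Lambda,b/K)$.

\begin{IEEEproof}[Proof of achievability]
It is enough to treat a deterministic pair $(a,b)$. The general case follows by applying the scheme for $(a,b)$ to a fraction $\Pr\{(\mathsf a,\mathsf b)=(a,b)\}$ of each file. The $o(F)$ bits left over by rounding are not cached, and are sent directly.

We regard subfiles as vectors over a sufficiently large field of characteristic two. By \emph{$e$ parities} of $n$ such vectors we mean the parity symbols of a systematic $[n+e,n]$ MDS code. A receiver that has these parities and lacks at most $e$ of the $n$ vectors can recover all of them.

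\subsubsection{Placement phase}
Cut each file into $\binom\Lambda a\binom Kb$ equal subfiles $W_{n,\tau,\rho}$, indexed by the $a$-subsets $\tau$ of $[\Lambda]$ and the $b$-subsets $\rho$ of $[K]$. Let
\[
\cZ_\lambda=\{W_{n,\tau,\rho}:\lambda\in\tau\},\qquad V_k=\{W_{n,\tau,\rho}:k\in\rho\}.
\]
Each helper uses a memory of $Na/\Lambda$ files. In the uncoded version, user $k$ stores $V_k$, which takes $Nb/K$ files.

In the helper-decodable version, for each $n$ and each $\rho\ni k$, user $k$ stores $\binom{\Lambda-1}{a}$ parities of the $\binom\Lambda a$ subfiles $(W_{n,\tau,\rho})_\tau$. This takes $N(1-a/\Lambda)b/K$ files. Every helper lacks exactly $\binom{\Lambda-1}a$ of these subfiles, so the user can recover $V_k$ with any helper.

\subsubsection{User-to-helper cache association phase}
In both versions, a user $k\in\cU_\lambda$ now knows $V_k$ and $\cZ_\lambda$. These sets are defined symmetrically in the users and in the helpers, so we may pass to the ordered labelling.

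\subsubsection{Delivery phase}
For each $a$-subset $\tau$ of $[\Lambda]$ and each $(b+1)$-subset $\cP$ of $[K]$, the server computes
\[
Y_{\tau,\cP}=\bigoplus_{k\in\cP}W_{d_k,\tau,\cP\setminus\{k\}}.
\]
Every helper in $\tau$ holds all the terms of $Y_{\tau,\cP}$. Define the \emph{class} of $(\tau,\cP)$ to be the set of helpers $\tau\cup c(\cP)$, where $c(\cP)=\{c(k):k\in\cP\}$. For a non-empty $\cG\subseteq[\Lambda]$ and $\lambda\in\cG$, let
\[
e(\cG,\lambda)=\big|\{(\tau,\cP):\tau\cup c(\cP)=\cG,\ \lambda\notin\tau\}\big|.
\]
For each $\cG$, the server broadcasts $e(\cG,\min\cG)$ parities of the symbols $Y_{\tau,\cP}$ of class $\cG$.

\textit{Decoding:} We first show that
\begin{equation}\label{eq:mono}
e(\cG,\lambda)\le e(\cG,\mu)\qquad\text{for }\mu=\min\cG\text{ and all }\lambda\in\cG.
\end{equation}
Let $\lambda\ne\mu$. Pairs of class $\cG$ with $\lambda,\mu\notin\tau$ are counted on both sides. It remains to map the pairs with $\mu\in\tau$, $\lambda\notin\tau$ injectively to those with $\lambda\in\tau$, $\mu\notin\tau$. Since $\cL_\mu\ge\cL_\lambda$, there is a permutation $\pi$ of $[K]$ that exchanges $\cU_\lambda$ with a subset of $\cU_\mu$ and fixes all other users. Consider the injective map
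\[
(\tau,\cP)\longmapsto\big((\tau\setminus\{\mu\})\cup\{\lambda\},\ \pi(\cP)\big).
\]
As $\lambda\in\cG\setminus\tau$, the set $\cP$ meets $\cU_\lambda$, and so $\pi(\cP)$ meets $\cU_\mu$. The class of the image therefore contains both $\lambda$ and $\mu$. The membership of every other helper is unchanged. Hence the image has class $\cG$, and \eqref{eq:mono} follows.

By \eqref{eq:mono}, a user attached to helper $\lambda$ recovers every $Y_{\tau,\cP}$ whose class contains $\lambda$. Suppose that user $k$ needs $W_{d_k,\tau,\rho}$, so that $k\notin\rho$. Put $\cP=\rho\cup\{k\}$. The class of $(\tau,\cP)$ contains $c(k)$, so the user has $Y_{\tau,\cP}$. All the other terms of this sum lie in $V_k$, and the user obtains $W_{d_k,\tau,\rho}$.

\textit{Performance measure:} The number of broadcast symbols is $\sum_\cG e(\cG,\min\cG)$. This is the number of pairs $(\tau,\cP)$ for which the least element of $\tau\cup c(\cP)$ is not in $\tau$. Let $k=\min\cP$. Since $c$ is non-decreasing, the condition is equivalent to $\tau\cap[c(k)]=\emptyset$. The number of such pairs is
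\[
\sum_{k=1}^K\binom{\Lambda-c(k)}{a}\binom{K-k}{b}.
\]
Dividing by $\binom\Lambda a\binom Kb$ gives the rate $r_\cL(a,b)$.
\end{IEEEproof}

\begin{rem}\label{rem:split}
The values $r_\cL(a,0)$ and $r_\cL(0,b)=(K-b)/(b+1)$ are the rates of \cite{PUE} and \cite{MaN}. In our notation, the rate in \cite[Theorem 1]{PNR} is
\begin{equation}\label{eq:split}
\Rs(f)=f\,\E\,r_\cL\Big(\Big\langle\frac{\Lambda m_s}{f}\Big\rangle,0\Big)+(1-f)\,\E\,r_\cL\Big(0,\Big\langle\frac{Km_p}{1-f}\Big\rangle\Big),\qquad m_s\le f\le1-m_p,
\end{equation}
where a term of weight zero is omitted. It is therefore an instance of Theorem~\ref{thm:main} in which $\mathsf a\mathsf b=0$ with probability one.
\end{rem}

\subsection{Converse}
Fix $F$ and a helper-decodable placement. Choose one of the $NF$ library bit positions uniformly at random. Let $\mathsf a$ be the number of helpers that store it, and let $\mathsf b$ be the number of sets $V_k$ that contain it.

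Counting the stored bits gives $\E\,\mathsf a\le\Lambda m_s$. For an uncoded placement it also gives $\E\,\mathsf b\le Km_p$. In general, the bits in $V_k\setminus\cZ_\lambda$ are independent of $\cZ_\lambda$ and are determined by $(Z_k,\cZ_\lambda)$, so there are at most $M_pF$ of them. Therefore
\[
\E[(\Lambda-\mathsf a)\mathsf b]=\frac1{NF}\sum_{k,\lambda}|V_k\setminus\cZ_\lambda|\le K\Lambda m_p,
\]
and \eqref{eq:memd} holds.

Now fix a profile $\cL$. Let $\sigma$, $\pi$ and $(d_1,\ldots,d_N)$ be permutations of $[\Lambda]$, $[K]$ and $[N]$. Attach user $\pi(k)$ to helper $\sigma(c(k))$, and let it demand $W_{d_k}$. This association has profile $\cL$. Apply \eqref{eq:chain} to the users $\pi(1),\ldots,\pi(K)$. The content $C_k$ is a function of the bits in
\[
\cZ_{\sigma(1)}\cup\cdots\cup\cZ_{\sigma(c(k))}\cup V_{\pi(1)}\cup\cdots\cup V_{\pi(k)}.
\]
So the $k$th term of \eqref{eq:chain} is at least the number of bits of $W_{d_k}$ outside this union.

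Take the three permutations to be independent and uniform. A bit that lies in $a$ helpers and in $b$ of the sets $V_j$ is outside the union with probability $A_{c(k)}(a)B_k(b)$. Averaging \eqref{eq:chain} gives
\[
R_\cL+o(1)\ge\E\,r_\cL(\mathsf a,\mathsf b).
\]
The law of $(\mathsf a,\mathsf b)$ depends on $F$ but not on $\cL$. Any limit point of these laws as $F\to\infty$ satisfies \eqref{eq:rate} and the relevant memory constraint. This proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\subsection{One placement for all profiles}
The best law of $(\mathsf a,\mathsf b)$ may depend on the profile, which the server does not know. We now single out a law that does not depend on it. Let
\[
t_s=\Lambda m_s,\qquad t_p=\frac{Km_p}{1-m_s},
\]
with $t_p=0$ if $m_s=1$. Take $\mathsf a=\langle t_s\rangle$ and $\mathsf b=\langle t_p\rangle$ to be independent. Then \eqref{eq:memd} holds. We call the resulting helper-decodable placement the \emph{universal placement}.

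\begin{corollary}\label{cor:univ}
For every profile, the universal placement achieves the rate
\begin{equation}\label{eq:univ}
\Ru=\sum_{k=1}^K\E A_{c(k)}(\langle t_s\rangle)\;\E B_k(\langle t_p\rangle)
\ \le\ U_\cL(m_s,m_p)\triangleq\sum_{k=1}^K\frac{(1-m_s-m_p)^k}{(1-m_s)^{k-c(k)}},
\end{equation}
where $U_\cL(1,0)=0$.
\end{corollary}
\begin{IEEEproof}
The expression for the rate follows from Theorem~\ref{thm:main}. The quantity $\E A_c(\langle t_s\rangle)$ is the value at $t_s$ of the linear interpolation of $A_c$, which is a convex function. Let $\mathsf a'$ be binomial with parameters $(\Lambda,m_s)$. Jensen's inequality gives
\[
\E A_c(\langle t_s\rangle)\le\E A_c(\mathsf a')=(1-m_s)^c.
\]
In the same way, $\E B_k(\langle t_p\rangle)\le(1-t_p/K)^k$. Multiplying the two bounds gives \eqref{eq:univ}.
\end{IEEEproof}

We illustrate the scheme on the network used in Examples 1 and 4 of \cite{PNR}.

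\begin{example}\label{ex:one}
$N=K=4$, $\Lambda=2$, $M_s=2$, $M_p=1/2$.
\end{example}
Here $t_s=t_p=1$, and each file has eight subfiles. The universal placement is
\[
\cZ_\lambda=\{W_{n,\lambda,k}:n,k\in[4]\},\qquad Z_k=\{W_{n,1,k}\oplus W_{n,2,k}:n\in[4]\}.
\]
Let $\cU=(\{1,2,3\},\{4\})$. Only the class $\{1,2\}$ needs transmissions. Helper 1 lacks six of its symbols and helper 2 lacks three. Binary combinations suffice in this case, and the server can send
\[
Y_{2,12}\oplus Y_{1,14},\quad Y_{2,13}\oplus Y_{1,24},\quad Y_{2,23}\oplus Y_{1,34},\quad Y_{2,14},\quad Y_{2,24},\quad Y_{2,34}.
\]
The rate is $3/4$. For the profile $(2,2)$, the same placement gives $5/8$. The agnostic scheme of \cite{PNR} has rates $11/12$ and $2/3$ on these two profiles. The values $3/4$ and $5/8$ are obtained there by two different placements, which need prior knowledge of the profile and of the association, respectively.

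Coding is necessary for this improvement. For $\cL=(2,2)$ we have $r_\cL(a,b)\ge2-a-2b/3$. Indeed, the right side is positive only at $(0,0)$, $(0,1)$, $(0,2)$, $(1,0)$ and $(1,1)$, where $r_\cL$ equals $4$, $3/2$, $2/3$, $1$ and $5/8$. By Theorem~\ref{thm:main}, every agnostic uncoded placement has rate at least $2-1-1/3=2/3$ on this profile.

\section{Comparisons with the Splitting Scheme}\label{sec:comp}
The parameter $f$ has to be fixed before the profile is known. The closed form \cite[Eq. (7)]{PNR} is designed for the uniform profile. For $\Lambda=K$ and $m_s=m_p=1/4$ it gives $f=1/2$. On the profile $(K,0,\ldots,0)$ we have $r_\cL(a,0)=K(1-a/\Lambda)$, and so
\begin{equation}\label{eq:skew}
\Rs(f)\ge K(f-m_s).
\end{equation}
The splitting scheme then has rate at least $K/4$, whereas \eqref{eq:univ} gives $\Ru\le3/2$. The next result shows that no other rule for choosing $f$ gives a bounded loss.

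\begin{prop}\label{prop:sep}
Let $\Lambda=K\ge81$, $m_s=1/2$ and $m_p=1/\sqrt K$. For every admissible $f$ there is a profile with
\[
\Rs(f)\ge\frac{\sqrt K}{32}\,\Ru.
\]
The same holds with the universal placement replaced by one fixed uncoded placement.
\end{prop}
\begin{IEEEproof}
Take $\mathsf a$ and $\mathsf b$ to be independent binomial variables with parameters $(\Lambda,m_s)$ and $(K,m_p)$. Theorem~\ref{thm:main} gives an uncoded placement with rate $\sum_k(1-m_s)^{c(k)}(1-m_p)^k$. This sum is also an upper bound on $U_\cL(m_s,m_p)$. It is at most $1$ on the profile $(1,\ldots,1)$, and at most $\sqrt K/2$ on the profile $(K,0,\ldots,0)$.

If $f\ge3/4$, then \eqref{eq:skew} gives $\Rs(f)\ge K/4$ on the second profile. If $f<3/4$, then $Km_p/(1-f)\le4\sqrt K$. The function $(K-b)/(b+1)$ is convex and decreasing in $b$. Hence, on the first profile,
\[
\Rs(f)\ge\frac14\cdot\frac{K-4\sqrt K}{4\sqrt K+1}\ge\frac{\sqrt K}{32}.
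\]
The claim follows in both cases.
\end{IEEEproof}

The splitting scheme can also fail to be optimal among uncoded placements when $f$ is tuned to the profile.

\begin{example}\label{ex:two}
$N=K=\Lambda=30$ and $M_s=M_p=1$. Fifteen helpers serve two users each, and the others are idle.
\end{example}
The uncoded placement with $(a,b)=(1,1)$ has rate
\[
r_\cL(1,1)=\frac1{900}\sum_{c=1}^{15}(30-c)(61-4c)=\frac{1069}{90}<12.
\]
On the other hand, $r_\cL(a,0)=2\big[\binom{30}{a+1}-\binom{15}{a+1}\big]/\binom{30}a$. The convex sequence $r_\cL(a,0)+5a/2$ has the values $20.33$, $20.18$ and $20.76$, to two decimals, at $a=3,4,5$. So it exceeds $59/3$ for all $a$. The convex sequence $r_\cL(0,b)+31b/6$ equals $59/3$ at $b=1$ and $b=2$, and this is therefore its minimum. Substituting in \eqref{eq:split}, we get
\[
\Rs(f)\ge\frac{59}3-\frac52-\frac{31}6=12\qquad\text{for every }f.
\]

\section{Lower Bounds and Optimality under Arbitrary Placement}\label{sec:lb}
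In this section the competing scheme knows the association and may use any placement. We work in the ordered labelling. Let $M_j=M_s+M_p$ if user $j$ is the first user of its helper, and $M_j=M_p$ otherwise.

\begin{thm}\label{thm:lb}
For $N\ge K$ and every profile,
\begin{equation}\label{eq:lb}
R^*_\cL\ \ge\ \Phi_\cL(m_s,m_p)\triangleq\sum_{k=1}^K\bigg(1-\sum_{j=1}^k\frac{M_j}{N-j+1}\bigg)^+.
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $C_k$ be the content of the caches read by users $1,\ldots,k$. With $\E$ as in Lemma~\ref{lem:chain}(b), define
\[
h_k=\frac1F\,\E H(C_k\mid W_{d_{<k}}),\qquad D_k=\frac1F\,\E I(W_{d_k};C_k\mid W_{d_{<k}}).
\]
Put $S_k=D_1+\cdots+D_k$ and $\mu_k=M_1+\cdots+M_k$, with $S_0=0$. By \eqref{eq:chain}, every achievable rate satisfies $R+o(1)\ge u-S_u$ for all $u\in[K]$.

The caches added in passing from $C_k$ to $C_{k+1}$ have total size $M_{k+1}$. Hence $h_1\le M_1$ and $h_{k+1}\le h_k-D_k+M_{k+1}$, which give $h_k\le\mu_k-S_{k-1}$. Together with \eqref{eq:files}, this yields
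\begin{equation}\label{eq:rec}
S_k\le S_{k-1}+\frac{\mu_k-S_{k-1}}{N-k+1}.
\end{equation}
Let $g_k=\sum_{j\le k}M_j/(N-j+1)$ and $T_k=g_1+\cdots+g_k$, with $T_0=0$. Then
\[
\mu_k-T_{k-1}=\sum_{j=1}^kM_j\Big(1-\frac{k-j}{N-j+1}\Big)=(N-k+1)\,g_k.
\]
So $(T_k)$ satisfies \eqref{eq:rec} with equality. The right side of \eqref{eq:rec} is non-decreasing in $S_{k-1}$, and induction gives $S_k\le T_k$. Thus $R^*_\cL\ge\sum_{k\le u}(1-g_k)$ for every $u$. Since $g_k$ is non-decreasing and $g_1\le1$, the best choice of $u$ gives \eqref{eq:lb}.
\end{IEEEproof}

\begin{rem}
We have $T_u=\sum_{j\le u}M_j\frac{u-j+1}{N-j+1}\le u\mu_u/N$ and $\mu_u=uM_p+c(u)M_s$. Hence \eqref{eq:lb} is never smaller than the cut-set bound $\max_u\big(u-\mu_u/\lfloor N/u\rfloor\big)$ of \cite{PNR}.
\end{rem}

\subsection{A constant gap in all memory regimes}
\begin{thm}\label{thm:gap}
For $N\ge K$, all cache sizes with $M_s+M_p\le N$, and every profile, the universal placement satisfies
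\begin{equation}\label{eq:gap}
R^*_\cL\le\Ru\le\gamma R^*_\cL,\qquad\text{where }\ \gamma=\min\Big\{\frac94,\ \frac{2N}{N-K+1}\Big\}.
\end{equation}
\end{thm}

The proof reduces the comparison to the two axes $m_p=0$ and $m_s=0$. On the axes we use the following lemma, which is proved in the Appendix.

\begin{lem}\label{lem:axis}
Let $\ell_1\ge\ell_2\ge\cdots\ge0$ have sum at most $1$, and let $\ell_n>0$. Put $w_i=1-\sum_{j\le i}\ell_j$, and define
\[
s=\bigg(\sum_{i=0}^{n-1}\frac1{w_i}\bigg)^{-1},\qquad y_j=1-s\sum_{i=0}^{j-1}\frac1{w_i}\quad(j\in[0:n]).
\]
Then
\[
\sum_{j\ge1}\ell_j(1-s)^j\le\min\Big\{\frac94,\frac2{w_{n-1}}\Big\}\sum_{j=1}^n\ell_jy_j.
\]
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gap}]
By Corollary~\ref{cor:univ} and Theorem~\ref{thm:lb}, it suffices to prove that $U_\cL\le\gamma\Phi_\cL$ on the triangle $\Delta=\{m_s,m_p\ge0:m_s+m_p\le1\}$.

\textit{Convexity of $U_\cL$:} Put $x=1-m_s-m_p$, $y=1-m_s$ and $c=c(k)$. The $k$th term of $U_\cL$ is $\big(y\,(x/y)^{k/c}\big)^c$. Since $k\ge c$, the expression in parentheses is the perspective of a convex function. It is therefore convex in $(x,y)$. It is also non-negative, so its $c$th power is convex. As $0\le x\le y$, the term extends continuously by $0$ to $y=0$. Hence $U_\cL$ is convex on $\Delta$.

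\textit{Regions on which $\Phi_\cL$ is affine:} We have $\Phi_\cL=\sum_k(1-g_k)^+$ with $g_k=\alpha_km_s+\beta_km_p$, where
\[
\alpha_k=\sum_{\lambda=1}^{c(k)}\frac N{N-K_{\lambda-1}},\qquad\beta_k=\sum_{j=1}^k\frac N{N-j+1}.
\]
Here $\alpha_1=\beta_1=1$, the sequence $\alpha_k$ is non-decreasing, and the sequence $\beta_k$ is strictly increasing. So $\Delta$ is the union of the convex polygons
\[
\Delta_u=\{m_s,m_p\ge0:g_u\le1\le g_{u+1}\}\quad(1\le u<K),\qquad\Delta_K=\{m_s,m_p\ge0:g_K\le1\}.
\]
On each polygon $\Phi_\cL$ is affine, so the convex function $U_\cL-\gamma\Phi_\cL$ attains its maximum at a vertex. In the non-negative quadrant, $g_u=g_{u+1}$ forces $m_p=0$. Consequently every vertex is the origin or has the form $(1/\alpha_k,0)$ or $(0,1/\beta_k)$.

\textit{The vertices:} At the origin, $U_\cL=\Phi_\cL=K$. At $(1/\alpha_k,0)$, apply Lemma~\ref{lem:axis} with $n=c(k)$ and $\ell_j=\cL_j/N$ for $j\le\Lambda$. At $(0,1/\beta_k)$, apply it with $n=k$ and $\ell_j=1/N$ for $j\le K$. The remaining $\ell_j$ are zero. In both cases $s$ is the non-zero coordinate of the vertex, and
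\[
U_\cL=N\sum_{j\ge1}\ell_j(1-s)^j,\qquad\Phi_\cL=N\sum_{j=1}^n\ell_jy_j,\qquad w_{n-1}\ge\frac{N-K+1}N.
\]
Thus $U_\cL\le\gamma\Phi_\cL$ at every vertex, which proves the theorem.
\end{IEEEproof}

\begin{rem}
The universal placement need not beat schemes that are tuned to the association, such as those in \cite{PNR,NPR}. Theorem~\ref{thm:gap} says that no such scheme can gain more than the factor $\gamma$ over it.
\end{rem}

\subsection{Exact optimality for large helper caches}
In \cite{PNR}, the optimal rate for $M_s\ge N(1-1/\Lambda)$ is found when the private cache can hold at least a fraction $1-1/\cL_1$ of what the helper lacks. The next theorem treats small private caches. Its converse adapts the large-library bound of \cite{YMA2} to users with a common helper.

\begin{thm}\label{thm:exact}
Let $N\ge\max\{K,\cL_1(\cL_1+1)/2\}$, $m_s\ge1-1/\Lambda$ and $m_p\le(1-m_s)/K$. Then
\begin{equation}\label{eq:exact}
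R^*_\cL=\Ru=\cL_1(1-m_s)-\frac{\cL_1(\cL_1+1)}2\,m_p.
\end{equation}
\end{thm}
\begin{IEEEproof}
Here $t_s\ge\Lambda-1$ and $t_p\le1$. Hence $\E A_1(\langle t_s\rangle)=1-m_s$, $\E A_c(\langle t_s\rangle)=0$ for $c\ge2$, and $\E B_k(\langle t_p\rangle)=1-kt_p/K$. So $\Ru=\sum_{k\le\cL_1}(1-m_s-km_p)$, which is the value in \eqref{eq:exact}.

For the converse, put $u=\cL_1$. For $k,j\in[0:u]$, let
\[
h_{k,j}=\frac1F\,\E H(\cZ_1,Z_{\pi(1)},\ldots,Z_{\pi(k)}\mid W_{d_1},\ldots,W_{d_j}),
\]
where the average is over all permutations $\pi$ of $\cU_1=[u]$ and all permutations of the files. Let $D_k=h_{k,k-1}-h_{k,k}$. By \eqref{eq:chain}, every achievable rate satisfies $R+o(1)\ge u-\sum_{k\le u}D_k$. Define
\[
\eta=\frac{h_{0,0}}N,\qquad x_k=\frac{h_{k,k-1}}{N-k+1}-\eta,\qquad\epsilon_k=\eta+x_k-D_k.
\]
The memory constraints give $\eta\le m_s$ and $x_1\le m_p$. Inequality \eqref{eq:files} gives $\epsilon_k\ge0$ and, when applied repeatedly to $\cZ_1$, also $h_{0,k}\ge(N-k)\eta$. By the definitions, $h_{k,k}=(N-k)(\eta+x_k)+\epsilon_k$.

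By submodularity of entropy and the averaging over $\pi$, $h_{k,j}$ is concave in $k$. For $1\le k<u$, it follows that
\[
h_{k+1,k}\le\frac{k+1}k\,h_{k,k}-\frac1k\,h_{0,k}.
\]
Dividing by $N-k$ and substituting the relations above, we obtain
\[
\frac{x_{k+1}}{k+1}\le\frac{x_k}k+\frac{\epsilon_k}{k(N-k)}.
\]
Therefore $x_k\le km_p+k\sum_{j<k}\epsilon_j/(j(N-j))$, and
\[
\sum_{k=1}^uD_k\le um_s+\frac{u(u+1)}2\,m_p+\sum_{j=1}^{u-1}\epsilon_j\bigg(\frac{\sum_{k=j+1}^uk}{j(N-j)}-1\bigg).
\]
Since $\sum_{k=j+1}^uk\le u(u+1)/2-j\le N-j$, the last sum is non-positive. This proves the converse.
\end{IEEEproof}

In particular, the rate $5/8$ in Example~\ref{ex:one} cannot be improved, even when the association is known.

\section{Conclusion}\label{sec:concl}
For networks with shared and private caches and $N\ge K$, we found the exact rates achievable by association-agnostic placements that are uncoded or helper-decodable. This settles the question in \cite{PNR} on the optimality of the splitting placement. We also showed that a single placement is within a factor $9/4$ of the unrestricted optimum for every association, and within a factor that tends to $2$ as $N/K$ grows. The exact tradeoff for arbitrary placement remains open in general, and so does the exact tradeoff for uncoded placement with a known association.

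\appendices
\section{Proof of Lemma~\ref{lem:axis}}
Note that $w_{n-1}\ge\ell_n>0$. If $n=1$, then $s=1$ and both sides vanish. Let $n\ge2$, so that $0<s<1$. Put
\[
q=1-s,\qquad Q=\sum_{j\ge1}\ell_jq^{j-1},\qquad\zeta=\frac1q\sum_{j=1}^n\ell_jy_j.
\]
We must show that $Q\le\min\{9/4,\,2/w_{n-1}\}\,\zeta$.

\textit{Two facts about $\zeta$:} For $j\in[n]$ we have $w_{j-1}y_{j-1}-w_jy_j=s+\ell_jy_j$. Summing over $j$, and using $w_0y_0=1$ and $y_n=0$, gives $q\zeta=1-ns$. Equivalently,
\begin{equation}\label{eq:zeta}
1-\zeta=(n-1)\,s/q.
\end{equation}
The sequence $y_j$ is concave, with $y_1=q$ and $y_n=0$. So $y_j\ge qp_j$ for $j\in[n]$, where $p_j=(n-j)^+/(n-1)$. Hence
\begin{equation}\label{eq:p}
0<\sum_{j\ge1}\ell_jp_j\le\zeta,\qquad\text{and also}\qquad\sum_{j\ge1}p_j=\frac n2.
\end{equation}

\textit{A sufficient condition:} We claim that, for $\kappa\ge1$ and $\theta\ge0$,
\begin{equation}\label{eq:suff}
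\sum_{i\ge0}(q^i-\theta)^+\le\frac{\kappa n}2\quad\Longrightarrow\quad Q\le\kappa\zeta+\theta.
\end{equation}
Let $\delta_j=\kappa p_j-(q^{j-1}-\theta)^+$. This sequence is concave on $[n]$, with $\delta_1\ge0$ and $\delta_j\le0$ for $j\ge n$. So there is $j_0\ge1$ such that $\delta_j\ge0$ for $j\le j_0$ and $\delta_j\le0$ for $j>j_0$. The hypothesis in \eqref{eq:suff} says that $\sum_j\delta_j\ge0$. Since $\ell_j$ is non-increasing, we get $\sum_j\ell_j\delta_j\ge\ell_{j_0}\sum_j\delta_j\ge0$. By \eqref{eq:p} and $\sum_j\ell_j\le1$,
\[
Q\le\theta+\sum_j\ell_j(q^{j-1}-\theta)^+\le\theta+\kappa\sum_j\ell_jp_j\le\theta+\kappa\zeta.
\]

\textit{The constant $2/w_{n-1}$:} Take $\theta=0$ and $\kappa=2/(ns)$ in \eqref{eq:suff}. The hypothesis holds with equality. Moreover $1/(ns)$ is the mean of $1/w_0,\ldots,1/w_{n-1}$, so $2\le\kappa\le2/w_{n-1}$.

\textit{The constant $9/4$:} If $\zeta\ge1/2$, then $Q\le1\le2\zeta$. Otherwise take
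\[
\theta=2\zeta^2,\qquad\kappa=\frac94-2\zeta.
\]
Then $0<\theta<1$, $\kappa\ge1$ and $\kappa\zeta+\theta=9\zeta/4$. It remains to verify the hypothesis in \eqref{eq:suff}.

The term $i=0$ is at most $\kappa/2$, because $\kappa/2-(1-\theta)=2(\zeta-1/4)^2$. For $i\ge1$ with $q^i>\theta$,
\[
\frac sq\,(q^i-\theta)=(q^{i-1}-q^i)\Big(1-\frac\theta{q^i}\Big)\le\int_{q^i}^{q^{i-1}}\Big(1-\frac\theta x\Big)dx.
\]
These intervals lie in $[\theta,1]$ and do not overlap. Summing and using \eqref{eq:zeta}, we obtain
\[
\sum_{i\ge1}(q^i-\theta)^+\le\frac{n-1}{1-\zeta}\,(1-\theta+\theta\ln\theta).
\]
It is therefore enough to show that $1-\theta+\theta\ln\theta\le\frac\kappa2(1-\zeta)$. With $t=1/\zeta>2$, direct substitution gives
\[
\frac\kappa2(1-\zeta)-(1-\theta+\theta\ln\theta)=\zeta^2\psi(t),\qquad\psi(t)=\frac{t^2-17t}8+3+2\ln\frac{t^2}2.
\]
We have $\psi(2)=2\ln2-3/4>1/2$. The derivative $\psi'(t)=t/4+4/t-17/8$ is at least $-1/8$ for all $t>0$, and is positive for $t\ge6$. Hence $\psi(t)\ge\psi(2)-4/8>0$ for all $t\ge2$. This proves Lemma~\ref{lem:axis}.\hfill$\blacksquare$

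\end{document}
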